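\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\win}{\mathrm{win}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{Conditional Random Fields without Partition Functions:\\ A Tournament Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a Conditional Random Field (CRF) can be learned to Bayes optimal
classification error with polynomially many examples and calls to a decoder, that is,
a routine returning the highest scoring label with a given prefix. No partition
functions, marginals or samples from the model are used, and no label need be dominant.
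The method is a log loss restricted to two small sets of labels picked by a knockout
tournament. With $d$ features and $m$ examples it gives excess error
$\tilde O(\sqrt{d/m})$ whatever the number of labels, which is minimax optimal up to a
logarithm. It tolerates misspecification as well as the full log loss does, up to a
constant factor. In particular, some CRFs whose partition function is NP-hard to
approximate can be learned in polynomial time.

We also prove two unconditional oracle lower bounds. If the decoder is replaced by
ranked lists of top scoring labels, which suffice for the multiclass hinge loss, then
every learner needs exponential effort to reach 1\% accuracy, even when each observation
has a label of probability 99\%. And identifying a most likely label that leads by a gap
$\gamma$ takes $\gamma^{-\Theta(1)}$ examples and decoder calls, on problems where
maximum likelihood needs only a constant number of examples.
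\end{abstract}

\section{Introduction}
A structured predictor can be trained by \emph{summing} over labels or by
\emph{maximising} over them. Conditional Random Fields (CRFs) \cite{LMP01} sum. Their
log loss is consistent, but it involves a partition function that for many models is
hard even to approximate. Structured Support Vector Machines (SVMs) \cite{TGK03,TJHA05}
maximise. They need only a decoder, but their hinge loss is inconsistent when no label
is dominant, that is, when all labels have probability below one half \cite{Liu07}.
Shi, Reid and Caetano \cite{SRC10} set out to combine the merits of the two. They noted
that the consistent hinge losses then known were intractable for structured labels,
analysed a convex combination of the hinge and log losses, and drew attention to
consistency within a parametric class. Their hybrid is Fisher consistent under a
condition on the gap between the two most likely labels. It still requires the partition
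function.

This leaves open whether the statistical guarantee of a CRF can be had by maximising
alone. Suppose the data come from a CRF with unknown weights. Can a learner that only
calls a decoder approach the Bayes error with polynomially many examples and calls? We
prove that it can, at the optimal statistical rate up to a logarithm.

To our knowledge no earlier method has such a guarantee. There are now Fisher consistent
losses that can be optimised with maximisation or projection oracles
\cite{FLAZ16,BMN20,NBR20}. Their guarantees require the model class to contain, or
approximate, the optimal scores of the loss in question, and a class that contains the
true log probabilities need not do so. Other methods use a decoder to optimise a bound
on the partition function or its Bethe approximation \cite{HJ12,TRBJ15}, assume a good
proposal distribution \cite{GH18}, or maximise under parity constraints \cite{EGSS13},
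which is NP-hard even when the scores have no interactions. Pseudo-likelihood
\cite{Bes75} avoids inference, but it learns nothing when, for example, no two feasible
labels differ in exactly one position.

The closest work is that of Vickrey, Lin and Koller \cite{VLK10}. They use a decoder to
generate small sets of labels and maximise the likelihood conditioned on those sets, a
form of estimation that goes back to Besag \cite{Bes75} and McFadden \cite{McF78}. They
prove consistency results for such objectives, but we know of no polynomial bound on the
examples or rounds their method needs. Our contribution is a choice of sets that provably
loses only a constant factor. It draws on two older ideas. One is the filter tree of
Beygelzimer, Langford and Ravikumar \cite{BLR09}, a consistent knockout tournament with a
binary classifier at each node and a regret ratio equal to its depth. The other is
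Lawler's partition for enumerating the best solutions of a discrete problem \cite{Law72},
which lets a decoder play out such a tournament among exponentially many labels.

We define the \emph{tournament loss} in \S\ref{sec:losses} and compare it with the log
loss in \S\ref{sec:fisher}. We then show that gradient descent on it inherits the
guarantees of both CRFs and SVMs (\S\ref{sec:parametric}), and that a second polynomial
time algorithm attains the optimal rate (\S\ref{sec:rate}). Finally, we show that ranked
lists cannot replace the decoder (\S\ref{sec:lists}) and that the gap between labels
governs what a decoder can learn (\S\ref{sec:gap}).

\section{Losses for Structured Prediction}\label{sec:losses}
Labels are strings of length $L$ over an ordered alphabet $\Sigma$ with $|\Sigma|\ge2$,
and we put $K=L(|\Sigma|-1)$. Each observation $x$ has a non-empty set
$\Ycal_x\subseteq\Sigma^L$ of feasible labels. Examples $(x,y)$ are drawn i.i.d.\ from a
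distribution $D$, and $D(x)$ denotes the conditional distribution on $\Ycal_x$, with
entries $D_y(x)$. When $x$ is fixed we write $\Ycal$ and $q$ for $\Ycal_x$ and $D(x)$.

A score vector $f\in\RR^{\Ycal}$ ranks the labels, with ties going to the
lexicographically earlier label. It predicts the top ranked label $\hat y$ and defines
the distribution $p_y(f)=e^{f_y}/\sum_z e^{f_z}$. With the margin
$M(f,y)=f_y-\max_{z\ne y}f_z$, the log loss and the multiclass hinge loss \cite{CS01} are
\[
  \ell_L(f,y)=-\ln p_y(f),\qquad \ell_H(f,y)=[1-M(f,y)]_+ .
\]

We consider linear models $f_y(x;w)=\inner{w}{\phi(x,y)}$. Here $\phi(x,y)\in\RR^d$ has
Euclidean norm at most $R$, and $w$ ranges over a compact convex set $W$ of vectors of
norm at most $B$. The misclassification error of $w$ is $e_D(w)$ and the Bayes error is
$e_D^*$. The distance from $D$ to the model is
\[
  \kappa=\min_{w\in W}\ \EE_x\,\KL\big(D(x)\,\|\,p(f(x;w))\big).
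\]
We say that $D$ \emph{is a CRF} if $\kappa=0$. Our upper bounds hold for every $D$.

\subsection{Decoders}
Given $x$, weights $w\in W$ and a string $u$ of length at most $L$, a \emph{decoder}
returns the top ranked feasible label with prefix $u$, or reports that there is none. We
call this label $\win(u)$.\footnote{A routine that breaks ties arbitrarily can be turned
into a decoder by fixing one symbol at a time, at the cost of $L|\Sigma|$ further calls.}
A prefix can be enforced by adding large terms to the scores of individual positions. So
a decoder is available whenever scores can be maximised after adding per-position terms,
which is how loss-augmented inference is normally done for structured SVMs.

\subsection{The Tournament Loss}
Fix $f$ and think of the labels as playing a knockout tournament on their prefix tree.
Write $y_{\le j}$ for the first $j$ symbols of $y$, and let $j(y)$ be the least $j\ge0$
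with $\win(y_{\le j})=y$. Only $\hat y$ has $j(y)=0$. Every other label has a
\emph{parent}, namely the label $\win(y_{\le j(y)-1})$ that knocks it out. Parents
outrank their children, so this defines a tree on $\Ycal$ rooted at $\hat y$. The
\emph{star} $S_b$ consists of the label $b$ and its children.

\begin{lemma}\label{lem:stars}
Each star has at most $K+1$ labels, and the stars containing a given label can be found
with at most $3K$ decoder calls. The stars centred at even depth form a partition
$\Pcal_0$ of $\Ycal$. Those centred at odd depth, together with $\{\hat y\}$, form a
second partition $\Pcal_1$.
\end{lemma}
The proof is in Appendix~\ref{app:fisher}. The \emph{tournament loss} of a score vector
$g$ in the tournament of $f$ is
\begin{equation}\label{eq:loss}
  \ell_T(g,y;f)=\frac12\sum_{S\ni y}\ \ln\sum_{z\in S}e^{g_z-g_y}.
\end{equation}
The outer sum is over the stars of $f$ that contain $y$. These are $S_y$ and, unless
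$y=\hat y$, the star of its parent. The loss is convex and smooth in $g$.

Like the hinge loss, $\ell_T$ compares $y$ with a few rivals found by maximisation. The
hinge loss does so asymmetrically: every label is compared with $\hat y$, but $\hat y$ is
compared only with the runner-up. In (\ref{eq:loss}) all members of a star are compared
within that same star, so each term is a genuine conditional log likelihood.

\section{Consistency of the Tournament Loss}\label{sec:consistency}
We measure the quality of a score vector by
\[
  \Lambda_q(f)=\max_{y\in\Ycal}\big|\,q_y-q_{\hat y}\,e^{f_y-f_{\hat y}}\big| .
\]
This is small when $e^{f}$ reproduces every label probability up to one common
normalising factor, and it vanishes exactly when $p(f)=q$. Since $f_y\le f_{\hat y}$, we
have $\max_yq_y-q_{\hat y}\le\Lambda_q(f)$. Writing
$\Lambda(w,x)=\Lambda_{D(x)}(f(x;w))$, it follows that
\begin{equation}\label{eq:excess}
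  e_D(w)-e_D^*\le\sqrt{\EE_x\,\Lambda(w,x)^2}.
\end{equation}
Similarly, the $r$ top ranked labels have total probability within $2r\Lambda_q(f)$ of
the best possible list of $r$ labels.

\subsection{Fisher Consistency}\label{sec:fisher}
The usual guarantee for the log loss comes from Pinsker's inequality. For all $f$ and $g$,
\[
  \big(\max_yq_y-q_{\hat y}\big)^2\le
  2\Big(\KL(q\|p(g))+\EE_{y\sim q}\big[\ell_L(f,y)-\ell_L(g,y)\big]\Big).
\]
The tournament loss obeys the same inequality with a different absolute constant.

\begin{theorem}\label{thm:fisher}
For every label set $\Ycal$, every distribution $q$ on it and all $f,g\in\RR^{\Ycal}$,
\[
  \Lambda_q(f)^2\le
  16\Big(\KL(q\|p(g))+\EE_{y\sim q}\big[\ell_T(f,y;f)-\ell_T(g,y;f)\big]\Big).
\]
\end{theorem}
The proof is in Appendix~\ref{app:fisher}. The idea is to follow any label through its
successive parents up to $\hat y$. Each step takes place inside a star, where the loss
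controls the ratio of the two probabilities. Errors are not amplified along the path,
because scores only increase. Nor does the length of the path matter, because its labels
are distinct and so their probabilities sum to at most one.

In particular, suppose $f$ minimises the expected loss in its own tournament. Letting
$p(g)$ tend to $q$ gives $\Lambda_q(f)=0$. In this sense the loss is Fisher consistent for
every $q$, with no condition on dominance or gaps.

\subsection{Parametric Consistency}\label{sec:parametric}
The tournament changes with the weights, so we train online, as is common when the loss
depends on the current hypothesis \cite{RGB11}. At step $t$ the learner holds weights
$w_t\in W$, receives $(x_t,y_t)$ and forms the convex function
\[
  \ell_t(v)=\ell_T\big(f(x_t;v),\,y_t;\,f(x_t;w_t)\big)
\]
using at most $3K$ decoder calls. After $m$ steps it outputs $\hat w$, drawn uniformly
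from $w_1,\dots,w_m$. Expectations below are over the sample, the learner's randomness
and a fresh observation $x$.

The first learner is projected gradient descent. With $\nabla_t=\nabla\ell_t(w_t)$, it
lets $w_{t+1}$ be the projection onto $W$ of $w_t-\alpha_t\nabla_t$, where
$\alpha_t=\sqrt2B/(\sum_{s\le t}\|\nabla_s\|^2)^{1/2}$. It does not move while this sum is
zero.

\begin{theorem}\label{thm:gd}
For every distribution $D$, gradient descent on the tournament loss satisfies
\begin{equation}\label{eq:gd-crf}
  \EE\,\Lambda(\hat w,x)^2\le16\kappa+\frac{91BR}{\sqrt m}.
\end{equation}
With $\lambda=\ln(Km)$, it also satisfies, for every $u$ such that $\lambda u\in W$,
\begin{equation}\label{eq:gd-svm}
  \EE\,e_D(\hat w)\le6\lambda\,\EE_D\big[\ell_H(f(x;u),y)\big]+\frac{96B^2R^2+6}{m}.
\end{equation}
\end{theorem}
The proof is in Appendix~\ref{app:gd}. By (\ref{eq:excess}) and (\ref{eq:gd-crf}), the
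error tends to the Bayes error at a polynomial rate whenever $D$ is a CRF. The rate
depends on neither the dimension nor the number of labels. By (\ref{eq:gd-svm}), the same
algorithm competes with the best hinge risk, and on separable data it attains the rate of
the structured perceptron \cite{Col02}, in both cases up to logarithmic factors.

\subsection{Optimal Generalisation Bound}\label{sec:rate}
The second learner achieves a faster rate. Assume that $W$ has non-empty interior, and let
$\pi_t$ be the log-concave density on $W$ proportional to
$\exp(-\frac12\sum_{s<t}\ell_s(v))$. The learner takes $w_t$ to be the average of $200dm$
independent draws from $\pi_t$, each accurate to $1/(400dm^2)$ in total variation. These
are draws of weights rather than labels. They use only the stored stars and need no
further decoder calls. Given a membership test for $W$ and a ball of radius $r_0$ inside
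it, they take time polynomial in $d$, $m$, $K$, $BR$ and $B/r_0$ \cite{LV07}.

\begin{theorem}\label{thm:rate}
For every distribution $D$, this learner satisfies
\[
  \big(\EE\,e_D(\hat w)-e_D^*\big)^2\le\EE\,\Lambda(\hat w,x)^2\le
  64\kappa+\frac{129d}{m}\Big(1+\ln\Big(1+\frac{2BRm}{d}\Big)\Big).
\]
\end{theorem}
The proof is in Appendix~\ref{app:rate}. When $D$ is a CRF the excess error is
$\tilde O(\sqrt{d/m})$. In the worst case no learner can do better than $\Omega(\sqrt{d/m})$
for $m\ge d$, whatever inference it performs. Indeed, the hard distributions in the standard
lower bound \cite[Theorem 5.2]{AB99} put nearly fair coins on $d$ observations, and these
are CRFs with two labels and orthonormal features.

A gap condition of the kind studied in \cite{SRC10} is not needed for consistency, but it
does improve the rate. Say that $D$ has \emph{gap} $\gamma$ if, for every $x$, each label
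that is not most likely has probability at most $\max_yD_y(x)-\gamma$. Predicting such a
label forces $\Lambda\ge\gamma$. So for a CRF with gap $\gamma$ the excess error is
$\tilde O(d/(\gamma m))$, and
\begin{equation}\label{eq:gap}
  \PP[\text{the prediction is not a most likely label}]=\tilde O\big(d/(\gamma^2m)\big).
\end{equation}

Theorem~\ref{thm:rate} gives a polynomial time learner whenever the decoder runs in
polynomial time. Here are two cases in which the likelihood is hard to approximate.

\paragraph{Routes} Let $x$ be a directed graph with non-negative feature vectors on its
edges, and let the labels be the simple paths between two given vertices, padded to a
common length. Let $\phi(x,y)$ be minus the sum of the features along $y$, and let the
weights be non-negative. The decoder is a shortest path computation with the earlier
vertices of the prefix removed. The partition function is NP-hard to approximate already
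at $w=0$: replacing each edge by a long chain of diamonds, as in \cite{JVV86}, reduces
Hamiltonian path to it.

\paragraph{Segmentation} Let the labels be binary, with arbitrary scores on positions and
attractive scores on pairs of positions. The decoder is a minimum cut \cite{GPS89}. The
partition function is as hard to approximate as the number of independent sets in a
bipartite graph \cite{GJ07}.

\section{Lower Bounds}\label{sec:lower}
In this section a learner receives training examples and one test observation, for which
it must predict a label. It has unlimited computing power and knows the family from which
$D$ is taken. It can examine an observation, whether training or test, only through the
stated queries. Its \emph{cost} is the number of examples plus the cost of its queries.

\subsection{Ranked Lists}\label{sec:lists}
It is natural to ask whether prefix constraints are really needed. A \emph{list learner}
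may request the $r$ top ranked labels and their features under any $w\in\RR^d$, at cost
$r$. It may also look up any string at cost $1$, learning whether it is feasible and, if
so, its features. These queries suffice for the structured perceptron, the hinge loss
$\ell_H$, its smoothing over the top $r$ labels \cite{PRKH18}, pseudo-likelihood and short
runs of Gibbs sampling.

\begin{theorem}\label{thm:lists}
Let $0<\eta<\frac12$ and let $t\ge\ln(12/\eta)$ be an integer. There is a finite family of
CRFs, with $d$, $L$, $B$ and $R$ polynomial in $t/\eta$, such that
\begin{enumerate}
\item every observation has a label of probability at least $1-\eta$, and
\item every list learner of cost at most $e^t$ has expected error at least $1-\eta$ on
some member of the family.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:lists}. Most observations have a single very likely
label, whose features carry a signal about the weights. A few observations instead have an
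enormous number of unlikely labels, whose features cancel that signal. Both kinds of label
are outranked by decoys under all weights that the learner can find.

Dominant labels make the hinge loss Fisher consistent \cite{Liu07}. Theorem~\ref{thm:lists}
shows that this gives no protection in a parametric model, and that no other use of the
same inference can help. With a decoder, the same family is learned at polynomial cost by
Theorem~\ref{thm:gd}.

\subsection{Small Gaps}\label{sec:gap}
When every label is very unlikely, every prediction has nearly optimal error. One might
still want a most likely label, or the weights themselves. The bound (\ref{eq:gap}) gives
the former at a cost polynomial in $1/\gamma$, and we now show that this cannot be avoided.
Take $\Sigma=\{-1,1\}$. A \emph{linear learner} may ask, at cost $1$, for the top ranked
feasible label under the scores $\inner{u}{y}$, for any $u\in\RR^L$. For the feature used
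below, this includes prefix decoding, loss-augmented inference and random per-position
perturbations.

\begin{theorem}\label{thm:gap}
For every large enough integer $t$ there are two CRFs with $L=256t+2$, the single feature
$\phi(x,y)=y_1$, weights $w=\pm\frac12\ln2$ and gap $\gamma=2^{-10t}$ such that the
following holds. Every linear learner of cost at most $N$ predicts a most likely label
with probability at most $\frac12+3N\gamma^{1/10}$ on one of the two.
\end{theorem}
The proof is in Appendix~\ref{app:gap}, and it gives the same bound for guessing the sign
of $w$. With the partition function, this problem is a one-dimensional logistic regression
with a known, bounded offset, and a constant number of examples suffices. So a decoder is
enough for classification but not for estimation. Estimation was known to be hard for
learners that see only sufficient statistics \cite{BGS14,Mon15}. Here the learner sees the
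labels themselves.

\section{Conclusion and Discussion}
The statistical guarantee of a CRF for classification does not require probabilistic
inference. Conditioning the likelihood on the stars of a tournament loses only a constant
factor, and those stars can be found with a number of decoder calls linear in the length
of a label. Dominance turns out to be neither necessary for learning with a decoder nor
sufficient for learning from ranked lists.

\subsection{Future Work}
The tournament loss is convex only once the tournament is fixed. We do not know whether a
single convex loss, computable with a decoder, can have the same guarantee. Our lower
bounds are relative to oracles, and it would be good to prove them for explicit models
under standard complexity assumptions. We have also assumed exact decoding and have not
run experiments. Approximate decoders, and the behaviour of the loss on real data, remain
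to be studied.

\begin{thebibliography}{99}\small
\bibitem{AB99} M.~Anthony and P.~Bartlett. \emph{Neural Network Learning: Theoretical
Foundations}. Cambridge University Press, 1999.
\bibitem{BV04} D.~Bertsimas and S.~Vempala. Solving convex programs by random walks.
\emph{J. ACM}, 51(4), 2004.
\bibitem{Bes75} J.~Besag. Statistical analysis of non-lattice data. \emph{The
Statistician}, 24(3), 1975.
\bibitem{BLR09} A.~Beygelzimer, J.~Langford and P.~Ravikumar. Error-correcting
tournaments. In \emph{ALT}, 2009.
\bibitem{BMN20} M.~Blondel, A.~Martins and V.~Niculae. Learning with Fenchel--Young
losses. \emph{JMLR}, 21, 2020.
\bibitem{BLM13} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration
Inequalities}. Oxford University Press, 2013.
\bibitem{BGS14} G.~Bresler, D.~Gamarnik and D.~Shah. Hardness of parameter estimation in
graphical models. In \emph{NIPS}, 2014.
\bibitem{Col02} M.~Collins. Discriminative training methods for hidden Markov models. In
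\emph{EMNLP}, 2002.
\bibitem{Cov65} T.~Cover. Geometrical and statistical properties of systems of linear
inequalities with applications in pattern recognition. \emph{IEEE Trans. Electronic
Computers}, 14(3), 1965.
\bibitem{CS01} K.~Crammer and Y.~Singer. On the algorithmic implementation of multiclass
kernel-based vector machines. \emph{JMLR}, 2, 2001.
\bibitem{EGSS13} S.~Ermon, C.~Gomes, A.~Sabharwal and B.~Selman. Taming the curse of
dimensionality: discrete integration by hashing and optimization. In \emph{ICML}, 2013.
\bibitem{FLAZ16} R.~Fathony, A.~Liu, K.~Asif and B.~Ziebart. Adversarial multiclass
classification: a risk minimization perspective. In \emph{NIPS}, 2016.
\bibitem{GH18} A.~Ghoshal and J.~Honorio. Learning maximum-a-posteriori perturbation
models for structured prediction in polynomial time. In \emph{ICML}, 2018.
\bibitem{GJ07} L.~Goldberg and M.~Jerrum. The complexity of ferromagnetic Ising with
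local fields. \emph{Combinatorics, Probability and Computing}, 16(1), 2007.
\bibitem{GPS89} D.~Greig, B.~Porteous and A.~Seheult. Exact maximum a posteriori
estimation for binary images. \emph{J. Royal Statistical Society B}, 51(2), 1989.
\bibitem{HAK07} E.~Hazan, A.~Agarwal and S.~Kale. Logarithmic regret algorithms for
online convex optimization. \emph{Machine Learning}, 69, 2007.
\bibitem{HJ12} T.~Hazan and T.~Jaakkola. On the partition function and random maximum
a-posteriori perturbations. In \emph{ICML}, 2012.
\bibitem{JVV86} M.~Jerrum, L.~Valiant and V.~Vazirani. Random generation of combinatorial
structures from a uniform distribution. \emph{Theoretical Computer Science}, 43, 1986.
\bibitem{LMP01} J.~Lafferty, A.~McCallum and F.~Pereira. Conditional random fields:
probabilistic models for segmenting and labeling sequence data. In \emph{ICML}, 2001.
\bibitem{Law72} E.~Lawler. A procedure for computing the $K$ best solutions to discrete
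optimization problems and its application to the shortest path problem.
\emph{Management Science}, 18(7), 1972.
\bibitem{Liu07} Y.~Liu. Fisher consistency of multicategory support vector machines. In
\emph{AISTATS}, 2007.
\bibitem{LV07} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and
sampling algorithms. \emph{Random Structures and Algorithms}, 30(3), 2007.
\bibitem{McF78} D.~McFadden. Modelling the choice of residential location. In
\emph{Spatial Interaction Theory and Planning Models}. North-Holland, 1978.
\bibitem{Mon15} A.~Montanari. Computational implications of reducing data to sufficient
statistics. \emph{Electronic J. Statistics}, 9(2), 2015.
\bibitem{NBR20} A.~Nowak-Vila, F.~Bach and A.~Rudi. Consistent structured prediction with
max-min margin Markov networks. In \emph{ICML}, 2020.
\bibitem{Ora19} F.~Orabona. A modern introduction to online learning. arXiv:1912.13213,
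2019.
\bibitem{PRKH18} K.~Pillutla, V.~Roulet, S.~Kakade and Z.~Harchaoui. A smoother way to
train structured prediction models. In \emph{NeurIPS}, 2018.
\bibitem{RGB11} S.~Ross, G.~Gordon and J.~A.~Bagnell. A reduction of imitation learning
and structured prediction to no-regret online learning. In \emph{AISTATS}, 2011.
\bibitem{SRC10} Q.~Shi, M.~Reid and T.~Caetano. Conditional random fields and support
vector machines: a hybrid approach. arXiv:1009.3346, 2010.
\bibitem{TRBJ15} K.~Tang, N.~Ruozzi, D.~Belanger and T.~Jebara. Bethe learning of
conditional random fields via MAP decoding. arXiv:1503.01228, 2015.
\bibitem{TGK03} B.~Taskar, C.~Guestrin and D.~Koller. Max-margin Markov networks. In
\emph{NIPS}, 2003.
\bibitem{TJHA05} I.~Tsochantaridis, T.~Joachims, T.~Hofmann and Y.~Altun. Large margin
methods for structured and interdependent output variables. \emph{JMLR}, 6, 2005.
\bibitem{VLK10} D.~Vickrey, C.~C.-Y.~Lin and D.~Koller. Non-local contrastive objectives.
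In \emph{ICML}, 2010.
\bibitem{Zha06} T.~Zhang. From $\varepsilon$-entropy to KL-entropy: analysis of minimum
information complexity density estimation. \emph{Annals of Statistics}, 34(5), 2006.
\end{thebibliography}

\appendix

\section{Proof for Fisher Consistency}\label{app:fisher}

\begin{proof}[Proof of Lemma~\ref{lem:stars}]
A label that wins one of its prefixes wins all its longer prefixes. We claim that the
children of $b$ are exactly the labels $\win(b_{\le i-1}\sigma)$ with $j(b)<i\le L$ and
$\sigma\ne b_i$, where these exist. Such a label $y$ wins $y_{\le i}$ and loses
$y_{\le i-1}=b_{\le i-1}$ to $b$, so it is a child of $b$. Conversely, let $y$ be a child of
$b$ and put $i=j(y)$. Then $b=\win(y_{\le i-1})$, so $b_{\le i-1}=y_{\le i-1}$ and
$j(b)<i$. Also $b_i\ne y_i$, since otherwise $b$ would win $y_{\le i}$. This proves the
claim, and so $|S_b|\le K+1$.

Given $y$, the $L\le K$ calls $\win(y_{\le j})$ with $j<L$ determine $j(y)$, the parent $b$
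and $j(b)$. Each of $S_y$ and $S_b$ then takes at most $K$ calls. Finally, a label other
than $\hat y$ lies in exactly two stars, whose centres have depths of opposite parity,
while $\hat y$ lies only in its own star.
\end{proof}

Fix $q$ and the tournament of $f$. Write $q(S)=\sum_{y\in S}q_y$, and let $q(\cdot|S)$ and
$p_g(\cdot|S)$ be $q$ and $p(g)$ conditioned on $S$. Define
\begin{align*}
  \Rcal(g)&=\frac12\sum_{S}q(S)\,\KL\big(q(\cdot|S)\,\|\,p_g(\cdot|S)\big),\\
  H_S(g)&=\sum_{y\in S}\Big(\sqrt{q_y}-\sqrt{q(S)\,p_g(y|S)}\Big)^2 .
\end{align*}
Sums over $S$ range over all stars, and stars with $q(S)=0$ contribute zero. With
$\ell^*(y)=-\frac12\sum_{S\ni y}\ln q(y|S)$ we have
\begin{equation}\label{eq:regret}
  \EE_{y\sim q}\big[\ell_T(g,y;f)-\ell^*(y)\big]=\Rcal(g).
\end{equation}
Moreover,
\begin{equation}\label{eq:sandwich}
  \frac12\sum_SH_S(g)\le\Rcal(g)\le\KL(q\|p(g)).
\end{equation}
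The first inequality is the standard bound $\KL(P\|Q)\ge\sum_y(\sqrt{P_y}-\sqrt{Q_y})^2$,
applied within each star. For the second, the chain rule for relative entropy gives
$\sum_{S\in\Pcal}q(S)\KL(q(\cdot|S)\|p_g(\cdot|S))\le\KL(q\|p(g))$ for any partition
$\Pcal$. Average this over $\Pcal_0$ and $\Pcal_1$.

For a label $a$ with parent $b$, let $\tau_a(g)$ be the distance in the plane from the
point $(\sqrt{q_b},\sqrt{q_a})$ to the line spanned by $(e^{g_b/2},e^{g_a/2})$. The point
with coordinates $\sqrt{q(S_b)p_g(b|S_b)}$ and $\sqrt{q(S_b)p_g(a|S_b)}$ lies on this line,
so
\begin{equation}\label{eq:tau}
  H_{S_b}(g)\ge\tau_a(g)^2 .
\end{equation}

\begin{lemma}\label{lem:path}
There is a path $z_0,\dots,z_s=\hat y$, with $z_{i+1}$ the parent of $z_i$, such that
$\Lambda_q(f)^2\le8\sum_{i<s}\tau_{z_i}(f)^2$.
\end{lemma}
\begin{proof}
Let $z_0$ attain the maximum defining $\Lambda_q(f)$. Write $q_i=q_{z_i}$ and
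$\rho_i=\exp(f_{z_i}-f_{z_{i+1}})\le1$. Telescoping gives
\[
  q_0-q_s\prod_{i<s}\rho_i=\sum_{i<s}\Big(\prod_{l<i}\rho_l\Big)(q_i-\rho_iq_{i+1}),
\]
so $\Lambda_q(f)\le\sum_{i<s}|q_i-\rho_iq_{i+1}|$. By the Cauchy--Schwarz inequality,
\[
  \Lambda_q(f)^2\le\sum_{i<s}\big(\sqrt{q_i}-\sqrt{\rho_iq_{i+1}}\big)^2\ \cdot\
  \sum_{i<s}\big(\sqrt{q_i}+\sqrt{\rho_iq_{i+1}}\big)^2 .
\]
The second sum is at most $2\sum_{i<s}(q_i+q_{i+1})\le4$, as the $z_i$ are distinct. The
$i$th term of the first sum equals $(1+\rho_i)\tau_{z_i}(f)^2\le2\tau_{z_i}(f)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fisher}]
The stars $S_{z_1},\dots,S_{z_s}$ are distinct. Hence (\ref{eq:sandwich}), (\ref{eq:tau})
and Lemma~\ref{lem:path} give
\[
  \Rcal(f)\ge\frac12\sum_{i<s}\tau_{z_i}(f)^2\ge\frac{\Lambda_q(f)^2}{16}.
\]
By (\ref{eq:regret}), $\Rcal(f)=\Rcal(g)+\EE_{y\sim q}[\ell_T(f,y;f)-\ell_T(g,y;f)]$, and
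$\Rcal(g)\le\KL(q\|p(g))$ by (\ref{eq:sandwich}).
\end{proof}

\section{Proof for Parametric Consistency}\label{app:gd}

\begin{proof}[Proof of Theorem~\ref{thm:gd}]
As a function of the weights, $-\ln p(y|S)$ has gradient
$\sum_{z\in S}p(z|S)(\phi(x,z)-\phi(x,y))$, whose norm is at most $2R(1-p(y|S))$. The
gradient of $\ell_t$ is the average of two such vectors, one of which may be zero. Since
$(1-p)^2\le\min\{1,-\ln p\}$,
\begin{equation}\label{eq:grad}
  \|\nabla\ell_t(v)\|^2\le4R^2\min\{1,\ell_t(v)\}.
\end{equation}
For convex losses on a set of diameter at most $2B$, projected gradient descent with these
step sizes satisfies, for every $v\in W$ \cite[Chapters 2 and 4]{Ora19},
\begin{equation}\label{eq:ogd}
  \sum_{t=1}^m\big(\ell_t(w_t)-\ell_t(v)\big)
  \le\frac{2B^2}{\alpha_m}+\sum_{t=1}^m\frac{\alpha_t}{2}\|\nabla_t\|^2
  \le2\sqrt2\,B\Big(\sum_{t=1}^m\|\nabla_t\|^2\Big)^{1/2}.
\end{equation}
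This holds for every sequence of losses, so the dependence of $\ell_t$ on $w_t$ is harmless.

For (\ref{eq:gd-crf}), let $v$ attain $\kappa$. As $w_t$ is independent of $(x_t,y_t)$,
Theorem~\ref{thm:fisher} gives
$\EE\,\Lambda(w_t,x)^2\le16(\kappa+\EE[\ell_t(w_t)-\ell_t(v)])$. By (\ref{eq:grad}), the
right side of (\ref{eq:ogd}) is at most $4\sqrt2BR\sqrt m$. Average over $t$ and use
$64\sqrt2<91$.

For (\ref{eq:gd-svm}), put $A=\sum_t\ell_t(w_t)$ and $A'=\sum_t\ell_t(\lambda u)$. By
(\ref{eq:grad}) and (\ref{eq:ogd}),
\[
  A\le A'+4\sqrt2BR\sqrt A\le A'+A/2+16B^2R^2,
\]
so $A\le2A'+32B^2R^2$. If $w_t$ misclassifies $(x_t,y_t)$ then $y_t$ has a parent with at
least its score, and so $\ell_t(w_t)\ge\frac12\ln2>\frac13$. The number of mistakes is
therefore at most $6A'+96B^2R^2$. With $M=M(f(x_t;u),y_t)$, the bound on the size of a star
gives
\[
  \ell_t(\lambda u)\le\ln(1+Ke^{-\lambda M})\le\lambda[1-M]_++Ke^{-\lambda}
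  =\lambda[1-M]_++\frac1m .
\]
Taking expectations and dividing by $m$ completes the proof.
\end{proof}

\section{Proof for the Generalisation Bound}\label{app:rate}
We combine Lemma~\ref{lem:path} with three known techniques: the Hellinger analysis of
tempered posteriors \cite{Zha06}, the volume argument for continuous exponential weights
\cite{HAK07}, and the use of approximate centroids \cite{BV04}.

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
The first inequality follows from (\ref{eq:excess}) and Jensen's inequality.

\emph{Step 1: the iterates are central.} Call $w_t$ \emph{central} if every closed
halfspace containing it has $\pi_t$-measure at least $\frac14$. We use three facts from
\cite[Section 5]{LV07}. Marginals of a log-concave density are log-concave. A halfspace
containing the mean has measure at least $1/e$. A log-concave density on the line with
variance $1$ is bounded by $1$.

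Let $\pi_t$ have mean $\mu$ and covariance $C$. These facts show that $w_t$ is central if
$\|C^{-1/2}(w_t-\mu)\|\le0.1$, because $1/e-0.1>\frac14$. For exact draws,
$\EE\|C^{-1/2}(w_t-\mu)\|^2=1/(200m)$, so by Markov's inequality the condition fails with
probability at most $1/(2m)$. Inexact draws add at most $1/(2m)$. Thus $w_t$ is central
with probability at least $1-1/m$.

\emph{Step 2: progress in one step.} Condition on everything before step $t$, on $w_t$ and
on $x_t$. Use the notation of Appendix~\ref{app:fisher} with $q=D(x_t)$ and
$f=f(x_t;w_t)$, and identify weights $v$ with the score vector $f(x_t;v)$. Put
$\ell_t^*=\ell^*(y_t)$ and $U_t(v)=\exp(-\frac12(\ell_t(v)-\ell_t^*))$.

For $i=0,1$, let $r_i=p_v(y_t|S)/q(y_t|S)$, where $S$ is the block of $\Pcal_i$ containing
$y_t$. Then $U_t(v)=(r_0r_1)^{1/4}\le\frac12(\sqrt{r_0}+\sqrt{r_1})$, and
\[
  \EE_{y_t}\sqrt{r_i}=\sum_{S\in\Pcal_i}\sum_{y\in S}\sqrt{q_y\,q(S)\,p_v(y|S)}
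  =1-\frac12\sum_{S\in\Pcal_i}H_S(v).
\]
The block $\{\hat y\}$ contributes zero, so
\begin{equation}\label{eq:step}
  \EE_{y_t}U_t(v)\le1-\frac14\sum_SH_S(v).
\end{equation}

Consider a label $a$ with parent $b$. The point and the line that define $\tau_a(g)$ both
make angles in $[0,\pi/2]$ with the first axis, and the angle of the line increases with
$g_a-g_b$. Rotating the line away from the point within this range cannot reduce the
distance between them. Hence $\tau_a(v)\ge\tau_a(w_t)$ throughout one of the two sets
\[
  \{v:\ \pm\inner{v-w_t}{\phi(x_t,a)-\phi(x_t,b)}\ge0\}.
\]
Each of these is a closed halfspace containing $w_t$, or all of $\RR^d$. If $w_t$ is
central, (\ref{eq:tau}) therefore gives $\EE_{v\sim\pi_t}H_{S_b}(v)\ge\frac14\tau_a(w_t)^2$.
Summing along the path of Lemma~\ref{lem:path} and using (\ref{eq:step}), we obtain
\begin{equation}\label{eq:progress}
  \EE_{y_t}\EE_{v\sim\pi_t}U_t(v)\le1-\frac{\Lambda(w_t,x_t)^2}{128}.
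\end{equation}
If $w_t$ is not central, the left side is still at most $1$.

\emph{Step 3: summing over steps.} Let $Z_t$ be the mean of $\prod_{s\le t}U_s(v)$ over
$v$ uniform in $W$. Then $Z_0=1$ and $Z_t/Z_{t-1}=\EE_{v\sim\pi_t}U_t(v)$. By
(\ref{eq:progress}), Step 1 and the inequalities $\ln z\le z-1$ and $\Lambda\le1$,
\[
  \sum_{t=1}^m\EE\,\Lambda(w_t,x_t)^2\le1+128\,\EE[-\ln Z_m].
\]
Let $v^*$ attain $\kappa$ and put $\epsilon=d/(d+2BRm)$. The set $v^*+\epsilon(W-v^*)$ is
contained in $W$ and has a fraction $\epsilon^d$ of its volume. On this set
$\ell_t(v)\le\ell_t(v^*)+4BR\epsilon$, by (\ref{eq:grad}). Therefore
\[
  -\ln Z_m\le d\ln\frac1\epsilon+2BRm\epsilon
  +\frac12\sum_{t=1}^m\big(\ell_t(v^*)-\ell_t^*\big).
\]
Here $2BRm\epsilon\le d$, and each term of the last sum has expectation at most $\kappa$ by
(\ref{eq:regret}) and (\ref{eq:sandwich}). Substituting and dividing by $m$ gives the
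theorem.
\end{proof}

\section{Proof for Ranked Lists}\label{app:lists}

\begin{proof}[Proof of Theorem~\ref{thm:lists}]
Take $\Sigma=\{0,1\}$ and set
\begin{gather*}
  \delta=\eta^2/16,\quad \varepsilon=e^{-2t},\quad \beta=16t,\quad r=\lceil e^t\rceil,\\
  n=\lceil40t^2/\delta\rceil,\quad k=\lceil10^5nt/\delta\rceil,\quad
  \theta=48\sqrt{n/(k\delta)},\quad L=4k^2 .
\end{gather*}

\emph{Step 1: the family.} Features lie in $\RR\times\RR^{k\times k}$, with the entrywise
inner product. The family is indexed by the $k\times k$ zero-one matrices $s$ with exactly
one $1$ in each row, and the weights are $\beta(1,s)$.

Let $A$ be a matrix of independent Bernoulli$(\delta/k)$ entries, and put
$\xi(A)=(\EE A-A)/\delta$. Then $\inner{\xi(A)}{s}=1-\inner{A}{s}/\delta$. The probabilities
$b_j=\PP[\inner{A}{s}=j]$ are binomial and do not depend on $s$.

Let $U$ be a $\frac12$-net of the unit sphere of $\RR^{k\times k}$ with $|U|\le5^{k^2}$. It
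satisfies $\max_{u\in U}\inner{u}{v}\ge\|v\|/2$ for all $v$. Let $\Ncal$ consist of the
matrices $\theta u$ for $u\in U$, and the matrices $-(8n/\delta)E$ for the $k^2$ standard
basis matrices $E$. Then $|\Ncal|\le6^{k^2}$.

An observation is a table of feasible labels and their features. It has a \emph{type}
$j\in\{0,\dots,2t\}$. Put $a_j=e^{\beta(1/2-j/\delta)}$, $N_0=1$, and
$N_j=\lfloor\eta/(2a_j)\rfloor$ for $j\ge1$. An observation of type $j$ has the following
labels, where the \emph{mass} of a label is the exponential of its true score.
\begin{itemize}
\item One \emph{default} label, with features $0$ and mass $1$.
\item $N_j$ \emph{planted} labels with features $(-\frac12,\xi(A))$. The matrices $A$ are
drawn independently, conditioned on $\inner{A}{s}=j$. Each such label has mass $a_j$.
\item The \emph{decoys}: $r$ labels with features $(-\frac14,0)$ and, for each
$g\in\Ncal$, another $r$ labels with features $k^2(-1,g)$. The latter are \emph{deleted}
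from the table if $\inner{g}{s}>\frac12$.
\end{itemize}
The default label and the decoys are fixed strings beginning with $0$. The planted labels
are distinct, uniformly random strings beginning with $1$, so they lose ties to decoys.
Let $\rho_j=N_ja_j/(1+N_ja_j)$. Type $j$ is chosen with probability proportional to
$b_j/\rho_j$, and the label is then drawn from the CRF.

All of $d$, $L$, $B$ and $R$ are polynomial in $t/\eta$. The decoys that are not deleted have
total mass at most $r(e^{-4t}+6^{k^2}e^{-8tk^2})\le\varepsilon$. In type $0$ the planted
label has mass $e^{8t}$. In type $j\ge1$ the planted labels have total mass between
$\eta/3$ and $\eta/2$. So the planted label in the first case, and the default label in the
second, has probability at least $1-\eta$. This proves the first claim.

We record two estimates. Since $\rho_0\ge1-\varepsilon$, $\rho_j\ge\eta/4$ for $j\geq1$, and
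$b_0\ge1-\delta$,
\begin{equation}\label{eq:planted}
  \PP[\text{the label is not planted}]\le2\varepsilon+\frac{4\delta/\eta}{1-\delta}
  \le2\varepsilon+\frac\eta3 .
\end{equation}
Since $N_j\le e^{32t^2/\delta}$ and
$b_j\ge\frac12(\delta/2t)^{2t}\ge\frac12e^{-4t^2/\delta}$ for $j\le2t$,
\begin{equation}\label{eq:count}
  N_j/b_j\le\varepsilon e^n .
\end{equation}

\emph{Step 2: a fixed decoy is rarely deleted.} Let $s$ be uniformly random. Only decoys with
$g=\theta u$ can be deleted. The variable $\inner{u}{s}$ has mean at most $1$. It is a sum of
$k$ independent terms, one for each row, whose squared ranges sum to at most $4$. By
Hoeffding's inequality \cite{BLM13} it exceeds $1+2\sqrt t$ with probability at most
$\varepsilon$. As $\theta(1+2\sqrt t)\le\frac12$, a fixed decoy is deleted with probability at
most $\varepsilon$.

\emph{Step 3: the decoys hide the planted labels.} Fix weights $(c,v)$. Let $v^-$ be the
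largest of $0$ and the entries of $-v$, and put
\[
  \sigma=\max_{g\in\Ncal}\inner{g}{v}\ge\max\{\theta\|v\|/2,\ 8nv^-/\delta\}.
\]
For unconditioned $A$, the variable $\inner{\xi(A)}{v}$ is a sum of independent centred
terms. Each is at most $h=\|v\|/k+v^-/\delta$, and the total variance is at most
$V=\|v\|^2/(k\delta)$. By Bernstein's inequality \cite{BLM13}, with probability at least
$1-e^{-n}$,
\begin{equation}\label{eq:hidden}
  \inner{\xi(A)}{v}\le\sqrt{2Vn}+hn\le\frac{\theta\|v\|}{16}+\frac{nv^-}{\delta}
  \le\frac\sigma4 .
\end{equation}
By (\ref{eq:count}), all planted labels of an observation satisfy (\ref{eq:hidden}) except
with probability $\varepsilon$, whatever $s$ and the type may be.

A planted label satisfying (\ref{eq:hidden}) scores at most $-c/2+\sigma/4$. Before deletion
there are $r$ decoys with score $k^2(\sigma-c)$ and $r$ with score $-c/4$. Average these two
scores with weights $\zeta=1/(4k^2-1)$ and $1-\zeta$. The result is
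$-c/2+\zeta k^2\sigma\ge-c/2+\sigma/4$. So before deletion at least $r$ decoys outrank that
planted label.

\emph{Step 4: simulation.} Let $s$ be uniformly random, put $N=e^t$ and fix the learner's
random seed. For each training observation, draw an \emph{ideal label} in proportion to mass
from the default and planted labels alone. It can be coupled to equal the real label except
with probability $\varepsilon$. Call the other planted labels, including all those of the test
observation, \emph{hidden}. In the \emph{ideal run} the learner receives the ideal labels, and
its queries are answered as if there were no hidden labels and no decoy were deleted.

An ideal label is planted with a probability that does not depend on $s$. Given that it is
planted, its type is $j$ with probability proportional to $b_j$ and its string is uniform. Its
matrix therefore has the law of $A$ conditioned on $\inner{A}{s}\le2t$, an event whose
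complement has probability at most $\delta^{2t}\le\varepsilon$. So the joint law of $s$ and
the ideal run is within $N\varepsilon$ in total variation of one under which they are
independent. Consider four events.
\begin{enumerate}
\item Some real training label differs from its ideal label. This has probability at most
$N\varepsilon$.
\item A deleted decoy appears in an answer of the ideal run. At most $N$ labels appear, so by
Step 2 and the previous paragraph this has probability at most $2N\varepsilon$.
\item A hidden label violates (\ref{eq:hidden}) for a list query on its observation in the
ideal run. Given $s$, the types and the ideal labels, the queries are fixed and the hidden
matrices keep their laws. By Step 3 this has probability at most $N\varepsilon$.
\item A lookup, or the final prediction, of the ideal run is a hidden label. This has
probability at most $(N+1)\max_jN_j/(2^{L-1}-1)\le2N\varepsilon$.
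\end{enumerate}
Suppose none of these occurs. Every list has length at most $r$, so adding the hidden labels
changes no answer, by Step 3. Removing the deleted decoys then changes no answer either. Hence
the real run equals the ideal run, and its prediction is not a planted label. By
(\ref{eq:planted}), the accuracy averaged over $s$ is at most
\[
  6N\varepsilon+2\varepsilon+\eta/3\le8e^{-t}+\eta/3\le\eta .
\]
This holds for every seed, so for some $s$ the expected error is at least $1-\eta$.
\end{proof}

\section{Proof for Small Gaps}\label{app:gap}
Let $n=256t$ and $h=6t$. A \emph{ball} is a Hamming ball of radius $t$ in $\{-1,1\}^n$. Its
size $V$ satisfies $(n/t)^t\le V\le(en/t)^t$, so $2^{8t}\le V\le2^{9.5t}$. The next lemma says
that a much smaller set can hide a random ball from linear maximisation.

\begin{lemma}\label{lem:ball}
There is a set $G\subseteq\{-1,1\}^n$ with $|G|\le n^32^{6t}$ and the following property. Let
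$\inner{u}{\cdot}$ be injective on the cube. Then a ball with a uniformly random centre
contains a point $z$ with $\inner{u}{z}>\max_{g\in G}\inner{u}{g}$ with probability at most
$2^{-t}$.
\end{lemma}
\begin{proof}
Halfspaces cut out at most $2^{n^2+1}$ subsets of the cube \cite{Cov65}. A set of $n^32^h$
independent uniform points misses a given subset of measure at least $2^{-h}$ with probability
at most $e^{-n^3}$. So some $G$ of at most this size meets every halfspace of measure at least
$2^{-h}$. In particular, the set $Q$ of points that beat all of $G$ under $u$ has measure less
than $2^{-h}$.

After permuting and negating coordinates we may assume $u_1>\dots>u_n>0$. The best point of a
ball is obtained from its centre by flipping the first $t$ negative coordinates, or all of them
if there are fewer. The centre has fewer than $t$ negative entries among its first $h$ with
probability $2^{-h}\sum_{i<t}\binom hi$. Otherwise the best point is the centre flipped on one
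of $\binom ht$ fixed sets. Each such flip gives a uniform point, which lies in $Q$ with
probability less than $2^{-h}$. The total is at most $2^{-h}(6e)^t\le2^{-t}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
For $\omega\in\{-1,1\}$ we define a CRF with weight $w=\frac\omega2\ln2$. The feasible labels
of an observation are the strings $(a,b,z)$ with $a,b\in\{-1,1\}$ and $z\in G\cup C_{ab}$. One
of the two sets $C_{\omega b}$, chosen uniformly, is empty. The other three sets $C_{ab}$ are
balls with independent uniform centres.

Up to a common factor, labels with $a=\omega$ have mass $2$ and the rest have mass $1$. The
total mass is at most $4V+6|G|\le2^{10t}$ for large $t$. So the CRF has gap $2^{-10t}$, and a
feasible label is most likely exactly when $a=\omega$.

For each training observation, draw an \emph{ideal label} in proportion to mass from the three
balls alone. It can be coupled to equal the real label except with probability
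$6|G|/(4V)\le2^{-t}$, for large $t$. The single ball with $a=\omega$ is chosen with probability
$\frac12$ and each of the others with probability $\frac14$. Averaging over the position of the
empty set, the pair $(a,b)$ is uniform. The centre of the chosen ball is uniform, and $z$ is
uniform in that ball. The joint law of these objects therefore does not depend on $\omega$. Call
the other balls, including all three of the test observation, \emph{hidden}.

In the \emph{ideal run} the learner receives the ideal labels, and its queries are answered as if
the hidden balls were absent. The law of this run does not depend on $\omega$, and the run is
independent of the hidden centres. Lexicographic tie-breaking amounts to a small perturbation of
the query, so we may assume that every query is injective on the cube. A hidden ball $C_{ab}$ can
change an answer only if one of its points beats all of $G$ under the last $n$ coordinates of the
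query. By Lemma~\ref{lem:ball}, each query of the ideal run is affected with probability at most
$3\cdot2^{-t}$.

The real and ideal runs thus agree except with probability $3N2^{-t}=3N\gamma^{1/10}$. For one of
the two values of $\omega$, the ideal run predicts a label with $a=\omega$ with probability at most
$\frac12$. This proves the theorem.
\end{proof}

\end{document}
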